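\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cN}{\mathcal N}

\title{\LARGE\bf The lifespan of the graphon approximation\\ for opinion dynamics on sparse signed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prisant, Garin and Frasca proved that the repelling and opposing opinion dynamics on graphs sampled from a signed graphon converge in $L^2$ to the graphon dynamics, on bounded time intervals, if the degree scale $d_n$ satisfies $d_n/\log n\to\infty$. We show that $d_n\to\infty$ suffices. We then study how long the approximation lasts, for i.i.d.\ latent variables and bounded initial opinions. In the opposing model it is uniform in time, for every graphon. In the repelling model, we consider graphons that have negative interactions and reach consensus exponentially fast. The approximation is uniform in time, in probability, if $\lim d_n/\log n$ exceeds an explicit threshold. Below the threshold, and under a nondegeneracy condition on the initial opinions, the error passes from zero to infinity, in probability, at an explicit multiple of $d_n$. For $d_n=o(\log n)$, this multiple is half the logarithm of the essential infimum of the ratio between the positive and negative degrees of the graphon.
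\end{abstract}

\begin{IEEEkeywords}
Signed graphons; sparse random graphs; signed Laplacian; opinion dynamics; large deviations
\end{IEEEkeywords}

\section{Introduction}
Antagonism in a social network is commonly modeled in one of two ways~\cite{SAB}. In the \emph{repelling} model, individuals move away from the opinions of their enemies. In the \emph{opposing} model~\cite{Alt}, they move toward the opposite of those opinions. Prisant, Garin and Frasca~\cite{PFG} formulated both models on signed graphons. Their main theorem concerns graphs with $n$ nodes sampled from a graphon $W$, with average degree of order $d_n$. It states that if $d_n/\log n\to\infty$, then the graph solution converges almost surely in $L^2$ to the graphon solution on every fixed interval $[0,T]$.

Consensus and polarization are long-time properties, and a fixed interval does not reveal them. One therefore wants to know for how long the graphon can be trusted. The question is most delicate on sparse graphs. There, a few nodes may have more enemies than friends, even if no point of the graphon does. Under the repelling rule their opinions can grow exponentially, until they outweigh the rest of the network.

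This paper strengthens the theorem of~\cite{PFG} in two steps. Theorem~\ref{thm:finite} shows that its conclusion holds as soon as $d_n\to\infty$, and that for the opposing model with i.i.d.\ latent variables it holds on all of $[0,\infty)$. Our main result, Theorem~\ref{thm:main}, finds the lifespan of the approximation for the repelling model. It assumes i.i.d.\ latent variables, a graphon with negative interactions that reaches consensus exponentially fast, and $\log n/d_n\to\beta\in[0,\infty]$. Let $a^+(x)$ and $a^-(x)$ be the positive and negative degrees of $W$. If
\[
\beta<\kappa:=\essinf_{x:\,a^-(x)>0}\big(\sqrt{a^+(x)}-\sqrt{a^-(x)}\big)^2,
\]
the error tends to zero in probability, uniformly in time. If $\beta>\kappa$, there is an explicit $\tau_\beta\in(0,\infty)$ such that, in probability, the error tends to zero up to time $\tau d_n$ when $\tau<\tau_\beta$, and to infinity after time $\tau d_n$ when $\tau>\tau_\beta$. The divergence is proved when almost every individual initially disagrees with some of its neighbors. For $d_n=o(\log n)$ the lifespan is asymptotic to
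\[
\frac{d_n}{2}\,\log\essinf_{x:\,a^-(x)>0}\frac{a^+(x)}{a^-(x)}.
\]
The proofs use two deterministic estimates, Theorems~\ref{thm:delete} and~\ref{thm:weight}, which measure the influence of exceptional nodes by their number.

\paragraph*{Related work}
Graphon limits of network dynamics were developed by Medvedev~\cite{Med14,Med19} and extended to degrees $\omega(\log n)$ in~\cite{Nag,PFG}. For interacting diffusions, finite-horizon limits under the sole condition of diverging degrees appear in~\cite{OR,BCW,State}. Recent work also covers reaction--diffusion equations~\cite{ZSD}, general graph limits of coupled maps~\cite{ST}, and equilibria of nonlinear opinion models~\cite{XBSJ}. Time-uniform limits under dissipativity are proved in~\cite{BW}, and the long-time behavior of the opposing model on the graphon itself is studied in~\cite{ECC}. Positivity of signed Laplacians is studied in~\cite{Ban,HWX,ABK}. Section~\ref{sec:disc} compares our results with the closest of these.

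\paragraph*{Outline}
Section~\ref{sec:models} sets up the models and lists the results that we quote. Section~\ref{sec:det} contains the deterministic estimates. Section~\ref{sec:finite} proves convergence for diverging degrees, and Section~\ref{sec:life} finds the lifespan for the repelling model. A discussion, an example and open questions follow in Sections~\ref{sec:disc}--\ref{sec:concl}.

\section{Opinion dynamics on graphons and sampled graphs}\label{sec:models}

\subsection{Dynamics on signed graphons}
Let $I=[0,1]$, and let $W:I^2\to[-1,1]$ be symmetric and measurable, with positive and negative parts $W^\pm$. Set
\[
T_Wf(x)=\int_IW(x,y)f(y)\dd y,\qquad a^\pm=T_{W^\pm}\one,\qquad a=a^+-a^-.
\]
The initial opinion $g:I\to\R$ is always bounded and measurable. The graphon solution is $u(t)=e^{-tL}g$, where
\[
L=a-T_W\quad\text{(repelling)},\qquad L=a^++a^--T_W\quad\text{(opposing)},
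\]
and functions act by multiplication. Both operators are self-adjoint on $L^2(I)$ and have norm at most $2$ on $L^2(I)$ and $L^\infty(I)$. We write $Jf=\int_If$ for the projection on constants.

\subsection{Dynamics on sampled graphs}
We use the sampling scheme of~\cite{PFG}. The latent variables $X_1\le\dots\le X_n$ are \emph{stochastic} if they are the first $n$ terms, sorted, of an i.i.d.\ uniform sequence $U_1,U_2,\dots$ in $I$. They are \emph{deterministic} if $X_i=i/n$; in that case we assume, as in~\cite{PFG}, that $W$ and $g$ are a.e.\ continuous. Let $\bar A_{ij}=W(X_i,X_j)$ for $i\ne j$ and $\bar A_{ii}=0$, and let $\eps_n\in(0,1]$. Given the latent variables, the symmetric matrix $A$ has independent entries for $i<j$, equal to $\sign\bar A_{ij}$ with probability $\eps_n|\bar A_{ij}|$ and to $0$ otherwise. Its diagonal is zero. The edges for different $n$ may be coupled arbitrarily. Unless stated otherwise, we assume that
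\[
d=d_n:=n\eps_n\to\infty .
\]

Node $i$ has degree $k_i=\sum_j|A_{ij}|$ and \emph{net degree} $V_i=d^{-1}\sum_jA_{ij}$. The graph solution is $u_n(t)=e^{-tL_n}g_n$, where $g_n=(g(X_i))_i$ and
\[
L_n=\diag(V)-A/d\quad\text{(repelling)},\qquad L_n=(\diag(k)-A)/d\quad\text{(opposing)}.
\]
This is the scaling $\alpha_n=1/(n\eps_n)$ of~\cite{PFG}.

Vectors are identified with step functions on the intervals $I_i=(\frac{i-1}n,\frac in]$. Thus $\|v\|_p^p=\frac1n\sum_i|v_i|^p$, and $\langle\cdot,\cdot\rangle$ and the operator norms $\|\cdot\|_{p\to q}$ are normalized accordingly. In the repelling and opposing models respectively, $\langle v,L_nv\rangle$ equals
\begin{equation}\label{eq:forms}
\frac1{nd}\sum_{i<j}A_{ij}(v_i-v_j)^2\qquad\text{and}\qquad\frac1{nd}\sum_{i<j}|A_{ij}|(v_i-A_{ij}v_j)^2 .
\end{equation}
To act on all of $L^2(I)$, degree matrices are extended as multiplication operators. Any other matrix $M$ is extended as the integral operator with kernel $nM_{ij}$ on $I_i\times I_j$. Both extensions preserve $\|\cdot\|_{2\to2}$.

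We write $\PP_X$ and $\E_X$ for probability and expectation given the latent variables. ``Eventually'' means almost surely for all large $n$, and ``w.h.p.'' means with probability tending to one.

\subsection{Results from the literature}
\begin{prop}\label{prop:known}
The following facts hold.
\begin{enumerate}
\item[(a)] (\cite[Sect.~IV]{PFG} and \cite[Thm.~2.14(a)]{BCCZ}.) Almost surely $\|g_n-g\|_2\to0$, and the step kernels with values $\bar A^\pm_{ij}$ converge to $W^\pm$ in $L^1(I^2)$, hence in $L^2(I^2)$. With stochastic latent variables, $(f(X_i))_i\to f$ in $L^2(I)$ almost surely, for each $f\in L^2(I)$.
\item[(b)] (\cite[Thm.~2.1]{LLV}.) Let $G$ be the adjacency matrix of an unsigned graph with independent edges of probability at most $d/n$. With probability at least $1-n^{-2}$, the following holds. If $G'$ is obtained by deleting edges incident to a set of at most $10n/d$ nodes, and has maximum degree $d'$, then $\|G'-\E G\|_{2\to2}\le C(\sqrt d+\sqrt{d'})$, where $C$ is an absolute constant.
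\item[(c)] (\cite{Fin}.) Let $f_1,\dots,f_n\ge0$ be functions of finitely many independent variables, each of which enters at most two of the functions. Then $\E\prod_if_i\le\prod_i(\E f_i^2)^{1/2}$.
\end{enumerate}
\end{prop}

For stochastic latent variables and bounded measurable $\Phi$, Hoeffding's inequality (conditionally on $U_i$) and a union bound also give
\begin{equation}\label{eq:hoeff}
\max_i\Big|\frac1n\sum_{j\ne i}\Phi(X_i,X_j)-\int_I\Phi(X_i,y)\dd y\Big|\to0\quad\text{a.s.}
\end{equation}

\section{Deterministic bounds}\label{sec:det}
The estimates of~\cite{PFG} have the maximum degree in the exponent. Our first bound replaces it with an average over the nodes. The proof refines the classical bound of the number of walks by a sum of powers of the degrees; see~\cite{FG}.

\begin{thm}[Deleting edges]\label{thm:delete}
Let $A'$ be obtained from $A$ by deleting $\ell$ edges, let $L_n'$ be its Laplacian with the same $d$, and let $r_i=2k_i/d$. In both models, for $0\le t\le T$,
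\[
\|e^{-tL_n}-e^{-tL_n'}\|_{\infty\to2}^2\le 8T\Big(\frac{\ell}{nd}\cdot\frac1n\sum_ir_ie^{8Tr_i}\Big)^{1/2}.
\]
\end{thm}
\begin{IEEEproof}
Let $Q=(\diag(k)+|A|)/d$, which has row sums $r_i$, and define $Q'$ from $A'$ in the same way. Entrywise, $|L_n'|\le Q'$ and $|L_n-L_n'|\le Q-Q'$. Expanding the powers gives $|L_n^m-L_n'^m|\le Q^m-Q'^m$. Since $0\le e^{tQ'}\one\le e^{tQ}\one$, the left-hand side of the statement is at most
\begin{equation}\label{eq:series}
\|e^{tQ}\one-e^{tQ'}\one\|_2^2\le\|e^{tQ}\one\|_2^2-\|e^{tQ'}\one\|_2^2=\sum_{m\ge1}\frac{(2t)^m}{m!}\langle\one,(Q^m-Q'^m)\one\rangle .
\end{equation}
Fix $m$. On sequences $(i_0,\dots,i_m)$ with all $Q_{i_{j-1}i_j}>0$, define
\[
\rho=\prod_{j=1}^{m-1}r_{i_j},\qquad \nu=\frac1{n\rho}\prod_{j=1}^mQ_{i_{j-1}i_j},\qquad \vartheta_j=1-\frac{Q'_{i_{j-1}i_j}}{Q_{i_{j-1}i_j}}\in[0,1].
\]
Sum out the indices from the two ends. This shows that under the measure $\nu$ each pair $(i_{j-1},i_j)$ has marginal $Q/n$, and each $i_j$ has marginal $r/n$. Hence $\int\vartheta_j^2\dd\nu\le\int\vartheta_j\dd\nu=4\ell/(nd)$. The arithmetic--geometric mean inequality gives $\int\rho^2\dd\nu\le\frac1n\sum_ir_i^{2m-1}$. By Cauchy--Schwarz,
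\[
\langle\one,(Q^m-Q'^m)\one\rangle=\int\rho\Big(1-\prod_j(1-\vartheta_j)\Big)\dd\nu\le\sum_j\int\rho\,\vartheta_j\dd\nu\le 2m\Big(\frac{\ell}{nd}\cdot\frac1n\sum_ir_i^{2m-1}\Big)^{1/2}.
\]
Insert $r_i^{m-1}\le(m-1)!\,(4T)^{1-m}e^{4Tr_i}$ and sum the resulting geometric series in~\eqref{eq:series}.
\end{IEEEproof}

Our second bound says that a bounded vector has little weight on low eigenvalues when few diagonal entries are low. For a symmetric matrix $H$, let $\Pi_\lambda$ be the spectral projection on $(-\infty,\lambda]$. The proof combines an $L^p$ estimate with the integral solution of Sylvester's equation, a standard tool for perturbing spectral subspaces~\cite[Ch.~VII]{Bha}.

\begin{thm}[Weight of the low spectrum]\label{thm:weight}
Let $H=D-R-E$, with $D$ diagonal and $R,E$ symmetric. Let $b\in\R$, $\delta>0$, $2<p<\infty$, and $H_b=H+(b-D)^+$. Assume that
\[
H_b\ge b-\delta,\qquad\|R\|_{2\to\infty}\le2,\qquad\|E\|_{p\to p}\le\delta .
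\]
If $\phi$ is the fraction of indices with $D_{ii}<b$, then
\[
\|\Pi_{b-2\delta}\|_{\infty\to2}\le(\delta^{-1}+2\delta^{-2})\,\max_i(b-D_{ii})^+\,\phi^{1/2-1/p}.
\]
\end{thm}
\begin{IEEEproof}
Let $\|h\|_\infty\le1$ and $v(t)=e^{-tH_b}h$, so that $\|v(t)\|_2\le e^{-(b-\delta)t}$. Write $H_b=G-R$ with $G=\max(D,b)-E$. The Lie product formula gives $\|e^{-tG}\|_{p\to p}\le e^{-(b-\delta)t}$. From $v(t)=e^{-tG}h+\int_0^te^{-(t-t')G}Rv(t')\dd t'$ we obtain
\[
\|v(t)\|_p\le(1+2t)e^{-(b-\delta)t}.
\]
With $\Pi=\Pi_{b-2\delta}$ we have $\|e^{tH}\Pi\|_{2\to2}\le e^{(b-2\delta)t}$, so $e^{tH}\Pi v(t)\to0$ as $t\to\infty$. Integrating its derivative yields
\[
\Pi h=\int_0^\infty e^{tH}\Pi\,(b-D)^+v(t)\dd t .
\]
By H\"older's inequality, $\|(b-D)^+v\|_2\le\max_i(b-D_{ii})^+\phi^{1/2-1/p}\|v\|_p$. It remains to integrate $(1+2t)e^{-\delta t}$.
\end{IEEEproof}

\section{Convergence of solutions for diverging degrees}\label{sec:finite}
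In this section we show that the nodes of high degree can be disconnected without affecting the solution, even over times of order $d$. Convergence on bounded intervals then follows quickly.

\subsection{Bounds on the degrees}
\begin{lem}\label{lem:count}
Given the latent variables, consider for each $i$ an event that depends only on row $i$ of $A$, and possibly on an independent variable attached to node $i$. Let $N$ count the events that occur, and let $\mu=\E_XN$. Then, for $y>0$,
\[
\PP_X(N\ge2\mu+2y)\le e^{-y},\qquad\PP_X(N\le\mu/2)\le e^{-\mu/16}.
\]
\end{lem}
\begin{IEEEproof}
Proposition~\ref{prop:known}(c) gives $\E_Xe^{\pm N/2}\le\exp(\mu(e^{\pm1}-1)/2)$. Apply Markov's inequality.
\end{IEEEproof}

\begin{lem}\label{lem:mom}
For every $\theta>0$ there is a constant $C_\theta$ such that eventually $\frac1n\sum_ie^{\theta k_i}\le e^{C_\theta d}$.
\end{lem}
\begin{IEEEproof}
Let $\lambda=4(\theta+1)$ and $N_m=\#\{i:k_i\ge m\}$. Chernoff's bound gives $\PP_X(k_i\ge m)\le p_m:=\min\{1,\exp(e^\lambda d-\lambda m)\}$. By Lemma~\ref{lem:count} and Borel--Cantelli, eventually $N_m\le2np_m+6\log n$ for all $m<n$. Eventually we also have $N_m=0$ whenever $p_m\le n^{-3}$, by a union bound at the smallest such $m$. Together these give $N_m/n\le3p_m^{1/4}$ for all $m$. Therefore $\frac1n\sum_ie^{\theta k_i}\le\sum_{m\ge0}e^{\theta m}N_m/n\le3\exp(e^\lambda d/4)\sum_{m\ge0}e^{-m}$.
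\end{IEEEproof}

\subsection{Pruned graphs}
Following~\cite{FO,LLV}, we fix $K\ge1$ and delete all edges at nodes with $k_i>Kd$. The pruned graph has adjacency matrix $A'$, net degrees $V'$ and Laplacian $L_n'$, and $\ell$ is the number of deleted edges. Note that $\|L_n'\|_{2\to2}\le2K$.

\begin{prop}\label{prop:prune}
Fix $\tau>0$ and $M\ge1$. For every sufficiently large constant $K$, almost surely:
\begin{enumerate}
\item[(a)] $\ell\le ne^{-MKd}$ for all large $n$;
\item[(b)] $\sup_{0\le t\le\tau d}\|e^{-tL_n}-e^{-tL_n'}\|_{\infty\to2}\to0$;
\item[(c)] both $(A')^\pm/d$ and $\bar A^\pm/n$ converge to $T_{W^\pm}$ in the norm $\|\cdot\|_{2\to2}$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
If $K\ge C_{M+2}$, Lemma~\ref{lem:mom} gives eventually
\[
\sum_{i:\,k_i>Kd}k_i\le e^{-(M+1)Kd}\sum_ie^{(M+2)k_i}\le ne^{-MKd}.
\]
This proves (a), and shows that at most $10n/d$ nodes have $k_i>Kd$. Then (c) follows from Proposition~\ref{prop:known}(a) and from Proposition~\ref{prop:known}(b), applied to $A^+$ and $A^-$.

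For (b), use Theorem~\ref{thm:delete} with $T=\tau d$. When $d\ge2$ we have $r_ie^{8Tr_i}\le e^{(16\tau+1)k_i}$. The bound is therefore eventually at most $8\tau d\exp((C_{16\tau+1}-K)d/2)$, which tends to zero if $K>C_{16\tau+1}$.
\end{IEEEproof}

\subsection{Convergence of solutions}
\begin{thm}[Convergence for diverging degrees]\label{thm:finite}
Let $W$ be a signed graphon, let $g$ be bounded, and let $n\eps_n\to\infty$.
\begin{enumerate}
\item[(a)] In both models, $\max_{0\le t\le T}\|u_n(t)-u(t)\|_2\to0$ almost surely for every $T>0$. This holds for stochastic latent variables, and for deterministic ones if $W$ and $g$ are a.e.\ continuous.
\item[(b)] In the opposing model with stochastic latent variables, $\sup_{t\ge0}\|u_n(t)-u(t)\|_2\to0$ almost surely.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) Prune with $\tau=M=1$. Applying Proposition~\ref{prop:prune}(c) to the function $\one$ shows that $(A')^\pm\one/d\to a^\pm$ in $L^2$. Hence $\|L_n'-L\|_{\infty\to2}\to0$. For $t\le T$, Duhamel's formula gives
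\[
\|e^{-tL_n'}g_n-u(t)\|_2\le e^{2KT}\big(\|g_n-g\|_2+Te^{2T}\|g\|_\infty\|L_n'-L\|_{\infty\to2}\big)\to0 .
\]
Proposition~\ref{prop:prune}(b) allows us to replace $L_n'$ by $L_n$.

(b) Here
\[
\langle f,Lf\rangle=\frac12\int_{I^2}|W(x,y)|\big(f(x)-\sign(W(x,y))f(y)\big)^2\dd x\dd y\ge0 .
\]
By the spectral theorem, $u(t)$ converges in $L^2$ to some $f\in\ker L$. For this $f$ the integrand vanishes a.e., so almost surely it vanishes at every pair $(U_i,U_j)$ with $i\ne j$. By~\eqref{eq:forms}, $L_n\ge0$ and $f_n=(f(X_i))_i$ lies in $\ker L_n$. Thus $\|u_n(t)-f_n\|_2$ and $\|u(t)-f\|_2$ are nonincreasing, and
\begin{equation}\label{eq:mono}
\sup_{t\ge T}\|u_n(t)-u(t)\|_2\le\|u_n(T)-u(T)\|_2+2\|f_n-f\|_2+2\|u(T)-f\|_2 .
\end{equation}
Let $n\to\infty$, using part (a) and Proposition~\ref{prop:known}(a), and then let $T\to\infty$.
\end{IEEEproof}

\begin{rem}[Limits of Theorem~\ref{thm:finite}]\label{rem:limits}
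Diverging degrees are necessary. Take stochastic latent variables, and suppose that $d_n\le C$ along a subsequence and that $u(t)\neq g$. For large $n$, each node is isolated with conditional probability at least $e^{-2C}$, and an isolated node keeps its opinion. The bounded variable $\frac1n\sum_{i\text{ isolated}}(g(X_i)-u(t)(X_i))^2$ then has mean at least $e^{-2C}\|g-u(t)\|_2^2$. By Proposition~\ref{prop:known}(a), convergence fails even in probability.

Part (b) can fail for deterministic latent variables. Let $W$ be the indicator of $[0,\frac12]^2\cup[\frac12,1]^2$, let $g$ be the indicator of $[0,\frac12]$, and let $\eps_n=1$. Then $u(t)=g$ for all $t$, while for even $n$ the graph is connected and reaches consensus.

Finally, no horizon $T_n\to\infty$ works for all repelling dynamics. If $W\equiv-1$, then $u(t)=Jg+e^t(g-Jg)$. The error at time $T_n$ is at least $e^{T_n}\|g-P_ng\|_2$, where $P_n$ projects on step functions. By the uniform boundedness principle, this is unbounded for some $g\in L^\infty(I)$. Some stability assumption is thus needed in the next section.\hfill$\square$
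\end{rem}

\section{Lifespan of the approximation for the repelling model}\label{sec:life}
This section concerns the repelling model, under the following standing assumption.

\begin{ass}\label{ass}
The latent variables are stochastic, $d_n\to\infty$, and $\log n/d_n\to\beta\in[0,\infty]$. The set $\cN=\{x:a^-(x)>0\}$ has positive measure. There is $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:gap}
\langle f,Lf\rangle\ge\gamma\|f\|_2^2\quad\text{whenever }Jf=0 .
\end{equation}
\end{ass}

Condition~\eqref{eq:gap} says that the graphon reaches consensus exponentially fast, and gives $\|u(t)-Jg\|_2\le e^{-\gamma t}\|g\|_2$. If $\cN$ is a null set, the two models coincide and Theorem~\ref{thm:finite}(b) applies.

Subsection~\ref{sub:rate} computes how rare a negative net degree is. Subsections~\ref{sub:upper} and~\ref{sub:lower} turn this into upper and lower bounds on the solutions. Subsection~\ref{sub:main} combines them in Theorem~\ref{thm:main}.

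\subsection{Nodes with negative net degree}\label{sub:rate}
For $s\ge0$ define
\begin{gather}
\Lambda_x(\theta)=a^+(x)(e^{-\theta}-1)+a^-(x)(e^\theta-1),\qquad F_x(s)=\sup_{\theta\ge0}\big(\theta s-\Lambda_x(\theta)\big),\qquad F(s)=\essinf_{x\in\cN}F_x(s),\nonumber\\
\kappa=\essinf_{\cN}\big(\sqrt{a^+}-\sqrt{a^-}\big)^2,\qquad
\tau_\beta=\inf\Big\{\frac{F(s)}{2s}:\ s>0,\ F(s)\le\beta\Big\},\label{eq:tau}
\end{gather}
with $\inf\emptyset=\infty$. The heuristic behind~\eqref{eq:tau} is as follows. A fraction of about $e^{-F(s)d}$ of the nodes have net degree $-s$, so such nodes exist when $F(s)<\beta$. If their opinions grow like $e^{st}$, they contribute $e^{2st-F(s)d}$ to $\|u_n(t)\|_2^2$.

\begin{lem}\label{lem:rate}
We have $a\ge\gamma$ a.e.\ and $\kappa\ge\gamma^2/2$. The function $F$ is finite and strictly increasing, with $F(0)=F(0+)=\kappa$. Consequently $\tau_\beta<\infty$ if and only if $\beta>\kappa$. Moreover,
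\begin{equation}\label{eq:tauinf}
\tau_\beta\ge\tau_\infty=\frac12\log\essinf_{\cN}\frac{a^+}{a^-}>0 .
\end{equation}
\end{lem}
\begin{IEEEproof}
Since $L\one=0$, condition~\eqref{eq:gap} is equivalent to $L+J\ge\gamma$, that is,
\begin{equation}\label{eq:gap2}
a-\gamma\ge T_{W-1}\quad\text{as quadratic forms.}
\end{equation}
Testing on the indicator of a set $B$ gives $\int_B(a-\gamma)\ge-2|B|^2$. Taking $B$ small, we get $a\ge\gamma$ a.e. Then $(\sqrt{a^+}-\sqrt{a^-})^2=a^2/(\sqrt{a^+}+\sqrt{a^-})^2\ge\gamma^2/2$.

For a.e.\ $x\in\cN$, the supremum defining $F_x(s)$ is attained at the unique solution $\theta_x(s)$ of
\begin{equation}\label{eq:theta}
a^-(x)e^\theta-a^+(x)e^{-\theta}=s .
\end{equation}
Thus $F_x$ is smooth, $F_x(0)=(\sqrt{a^+(x)}-\sqrt{a^-(x)})^2$, and
\[
F_x'(s)=\theta_x(s)\ge\tfrac12\log\frac{a^+(x)}{a^-(x)}\ge\tfrac12\log(1+\gamma).
\]
So $F$ is finite and strictly increasing. If $c>\kappa$, the set $\{x\in\cN:F_x(0)<c\}$ has positive measure and is the union of the sets $\{x\in\cN:F_x(1/m)<c\}$. Hence $F(0+)=\kappa$.

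Finally, $\Lambda_x$ vanishes at $\theta=\log(a^+(x)/a^-(x))$, which solves~\eqref{eq:theta} for $s=a(x)$. It follows that $\min_{s>0}F_x(s)/s=\log(a^+(x)/a^-(x))$. The infimum over $s$ can be restricted to rationals, so it commutes with the essential infimum over $x$.
\end{IEEEproof}

Almost surely, nodes with $X_i\notin\cN$ have no negative edges. We use this fact without further mention.

\begin{lem}\label{lem:tail}
Let $c_0=\gamma^2/40$.
\begin{enumerate}
\item[(a)] Eventually $\PP_X(V_i<2\gamma/3)\le e^{-c_0d}$ for all $i$.
\item[(b)] For $s\ge0$ and $c<F(s)$, there is $b\in(0,\gamma/2]$ such that eventually $\PP_X(V_i<b-s)\le e^{-cd}$ for all $i$ with $X_i\in\cN$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
By independence and~\eqref{eq:hoeff}, uniformly in $i$ and in $\theta\ge0$ bounded,
\begin{equation}\label{eq:chern}
\PP_X(V_i<v)\le e^{\theta vd}\,\E_Xe^{-\theta dV_i}\le\exp\big(d(\theta v+\Lambda_{X_i}(\theta)+o(1))\big).
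\end{equation}
For $\theta\le1$ we have $\Lambda_x(\theta)\le-\gamma\theta+\theta^2$ a.e. The choice $\theta=\gamma/6$ proves (a).

For (b), fix $c'\in(c,F(s))$. We claim that there is $\Theta$ with $\max_{0\le\theta\le\Theta}(\theta s-\Lambda_x(\theta))\ge c'$ for a.e.\ $x\in\cN$. This is clear if $\theta_x(s)\le\Theta$. Otherwise $a^-(x)e^\Theta\le s+a^+(x)e^{-\Theta}$, and since $a^++a^-\ge\kappa$ a.e.\ on $\cN$,
\[
\Theta s-\Lambda_x(\Theta)\ge(\Theta-1)s+\kappa-2e^{-\Theta}.
\]
For large $\Theta$ this exceeds $c'$, whether $s>0$ or $s=0$. Now choose $b$ with $\Theta b<c'-c$ and use~\eqref{eq:chern}.
\end{IEEEproof}

\subsection{Upper bounds on the solutions}\label{sub:upper}
We apply Theorem~\ref{thm:weight} to a pruned graph from Proposition~\ref{prop:prune}, with
\[
H=L_n'+J,\qquad D=\diag(V'),\qquad R=\bar A/n-J,\qquad E=A'/d-\bar A/n .
\]

\begin{lem}\label{lem:hyp}
For fixed $b\le\gamma$, $\delta>0$ and $2<p<\infty$, the assumptions of Theorem~\ref{thm:weight} hold eventually.
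\end{lem}
\begin{IEEEproof}
The entries of $R$ have modulus at most $2/n$, so $\|R\|_{2\to\infty}\le2$. We have $\|E\|_{2\to2}\to0$ and $\|E\|_{\infty\to\infty}\le K+1$. By Riesz--Thorin interpolation, $\|E\|_{p\to p}\to0$.

Since $V'\to a$ in $L^2$, the set $B_n=\{x:V'(x)<a(x)-\delta/2\}$ has vanishing measure. Let $\|f\|_2=1$, and let $f_1$ equal $f$ outside $B_n$ and zero on $B_n$. By $b\le\gamma$, \eqref{eq:gap2} and $|W-1|\le2$,
\[
\langle f,(V'-b)^+f\rangle+\frac\delta2\ge\langle f_1,(a-\gamma)f_1\rangle\ge\langle f_1,T_{W-1}f_1\rangle\ge\langle f,T_{W-1}f\rangle-4|B_n|^{1/2}.
\]
Now $H_b-b=(D-b)^+-(A'/d-J)$, and $A'/d-J\to T_{W-1}$ in operator norm. Hence $H_b\ge b-\delta$ eventually.
\end{IEEEproof}

We begin with graphs that are dense enough to have no unstable mode.

\begin{prop}\label{prop:psd}
If $\beta<\kappa$, then $L_n\ge0$ w.h.p. If $\beta<\kappa/2$, then $L_n\ge0$ eventually.
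\end{prop}
\begin{IEEEproof}
For large $n$ we have $d\ge\kappa^{-1}\log n$. By Proposition~\ref{prop:prune}(a) with $K$ large, eventually $A'=A$.

Choose $c\in(\beta,\kappa)$, with $c>2\beta$ in the second case. Take $b$ from Lemma~\ref{lem:tail}(b) with $s=0$, and let $Z=\{i:V_i<b\}$. The conditional probability that some node of $Z$ has a negative edge is eventually at most $ne^{-cd}$. This tends to zero, and is summable in the second case. We may therefore assume that all edges meeting $Z$ are positive.

Next, there is a constant $m$ such that eventually every node has fewer than $m$ neighbors in $Z$. Indeed, suppose that $j_1,\dots,j_m\in Z$ are neighbors of $i$. Then the $m$ edges $ij_l$ are present, and each of the $m$ sums $\sum_{j\notin\{i,j_1,\dots,j_m\}}A_{j_lj}$ is below $\gamma d/2+m$. These $2m$ events are conditionally independent. For large $n$, the event on the $l$th sum implies $V_{j_l}<2\gamma/3$. By Lemma~\ref{lem:tail}(a), the union over $i,j_1,\dots,j_m$ has conditional probability at most $n(de^{-c_0d})^m$, which is summable for large $m$.

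Let $\mathcal Q(v)$ be the part of the first sum in~\eqref{eq:forms} with $i,j\notin Z$. Then $\langle v,L_nv\rangle\ge\mathcal Q(v)$, so it suffices to show that $\mathcal Q\ge0$. The form $\mathcal Q$ ignores the values on $Z$ and is invariant under adding constants. We may thus take $v=0$ on $Z$ and $Jv=0$. For such $v$, Lemma~\ref{lem:hyp} with $\delta=b/2$ gives, for large $n$,
\[
\mathcal Q(v)\ge\langle v,L_nv\rangle-\frac md\|v\|_2^2=\langle v,H_bv\rangle-\frac md\|v\|_2^2\ge\Big(\frac b2-\frac md\Big)\|v\|_2^2\ge0 .
\]
\end{IEEEproof}

On sparser graphs unstable modes may exist, but bounded data put little weight on them.

\begin{prop}\label{prop:upper}
Let $\beta\ge\kappa$ and $0<\tau<\tau_\beta$. Then
\[
\|e^{-tL_n}-J\|_{\infty\to2}\le e^{-\gamma t/4}+\eta_n\qquad\text{for all }t\in[0,\tau d],
\]
where $\eta_n\to0$ in probability, and almost surely if $\beta=\infty$.
\end{prop}
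\begin{IEEEproof}
Choose $q\in(\frac12,1)$ with $q^2>\tau/\tau_\beta$, and define $p$ by $q=1-2/p$. Choose $\delta\in(0,\gamma/8]$ with
\begin{equation}\label{eq:delta}
6\delta\tau<\min\{qc_0,\ (q^2-\tau/\tau_\beta)\kappa\}.
\end{equation}
Prune with this $\tau$ and $M=12\tau+2$. Since $L_n'J=JL_n'=0$, we have $e^{-tL_n'}-J=(1-J)e^{-tH}$. The spectrum of $H$ above $\gamma/4$ contributes at most $e^{-\gamma t/4}$ to the norm. By Proposition~\ref{prop:prune}(b), it remains to show that
\[
\Delta_n:=\sup_{0\le t\le\tau d}\|e^{-tH}\Pi_{\gamma/4}\|_{\infty\to2}^2\to0 .
\]

Let $\phi(b)$ be the fraction of nodes with $V_i<b$. Pruning changes at most $2\ell$ net degrees. So for each fixed $b\le\gamma$, Theorem~\ref{thm:weight}, Lemma~\ref{lem:hyp} and Proposition~\ref{prop:prune}(a) give eventually
\[
\|\Pi_{b-2\delta}\|_{\infty\to2}^2\le C\big(\phi(b)^q+e^{-MKd/2}\big),
\]
with $C$ independent of $n$. Let $\mathcal S$ be the finite set of multiples of $\delta$ in $[\delta,2K]$. As $H\ge-2K$, its spectrum up to $\gamma/4$ is covered by $(-3\delta,\gamma/4]$ and the intervals $(-s-3\delta,-s-2\delta]$ with $s\in\mathcal S$. Use $b=\gamma/2$ on the first interval and $b=-s$ on the others. Since $2(s+3\delta)\le6K$ and $6\tau-M/2=-1$, eventually
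\begin{equation}\label{eq:Delta}
\Delta_n\le Ce^{6\delta\tau d}\Big(\phi(\gamma/2)^q+\sum_{s\in\mathcal S}e^{2\tau sd}\phi(-s)^q\Big)+Ce^{-Kd}.
\end{equation}

If $c<\beta$, then $n^{-1}\log n\le e^{-cd}$ for large $n$. By Lemma~\ref{lem:count} with $y=2\log n$, row events of conditional probability at most $e^{-cd}$ then eventually occur for at most a fraction $6e^{-cd}$ of the nodes. We combine this with Lemma~\ref{lem:tail} to treat each term of~\eqref{eq:Delta}.
\begin{itemize}
\item Since $c_0<\kappa\le\beta$, eventually $\phi(\gamma/2)\le6e^{-c_0d}$. The first term tends to zero by~\eqref{eq:delta}.
\item If $F(s)\le\beta$, then eventually $\phi(-s)\le6e^{-qF(s)d}$. Also $2\tau s\le(\tau/\tau_\beta)F(s)$ and $F(s)\ge\kappa$. The term indexed by $s$ tends to zero by~\eqref{eq:delta}.
\item If $F(s)>\beta$, take $c\in(\beta,F(s))$. Then $ne^{-cd}\to0$, so $\phi(-s)=0$ w.h.p.
\end{itemize}
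Only the last case is not an almost sure statement, and it does not occur when $\beta=\infty$.
\end{IEEEproof}

\subsection{Lower bounds on the solutions}\label{sub:lower}
A constant initial opinion never moves, so divergence requires a condition on $g$. We use
\begin{equation}\label{eq:nondeg}
\int_I|W(x,y)|\,|g(y)-g(x)|\dd y>0\quad\text{for a.e.\ }x\in\cN .
\end{equation}
It holds for every $W$ if the level sets of $g$ are null. If $W\ne0$ a.e., it holds for every $g$ that is not a.e.\ constant.

In this subsection we assume~\eqref{eq:nondeg} and $\beta>\kappa$. We set
\[
\delta=\frac{\kappa}{8(\tau_\beta+1)},\qquad\Gamma_n(t)=\|e^{-tL_n}\|_{\infty\to2}.
\]
We first show that the network as a whole has grown only slowly until shortly after time $\tau_\beta d$.

\begin{lem}\label{lem:slow}
If $\tau\in(\tau_\beta,\tau_\beta+1)$ is close enough to $\tau_\beta$, then w.h.p.\ $\Gamma_n(t)\le e^{\delta t}$ for all $t\in[0,\tau d]$.
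\end{lem}
\begin{IEEEproof}
For each $h$, the function $\|e^{-tL_n}h\|_2^2$ is a nonnegative combination of exponentials. Hence $\log\Gamma_n$ is convex. By Proposition~\ref{prop:prune}(b), there is a constant $C>0$ with $\Gamma_n((\tau_\beta+1)d)\le e^{Cd}$ eventually. For $0<\tau'<\tau_\beta$, Proposition~\ref{prop:upper} gives $\Gamma_n(\tau'd)\le2$ w.h.p. By convexity, $\log\Gamma_n(\tau d)\le\log2+C(\tau-\tau')d$. If $\tau$ and $\tau'$ are close to $\tau_\beta$, this is at most $\delta\tau d$ for large $n$. Convexity and $\Gamma_n(0)=1$ extend the bound to smaller times.
\end{IEEEproof}

Fix such a $\tau$, and let $T=\tau d$. We now design a neighborhood that is likely enough to occur and that pushes its center away from consensus. For $s>0$, let
\[
v_s=(L+s)^{-1}g=\int_0^\infty e^{-st}u(t)\dd t .
\]
This function is bounded, because $v_s=(g+T_Wv_s)/(a+s)$.

\begin{lem}\label{lem:tilt}
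There are constants $s,c,\omega_0>0$ and $C_0\ge1$, a set $B\subseteq\cN$ of positive measure, and a measurable $\chi:B\times I\to[C_0^{-1},C_0]$ with the following properties. We have $\kappa<c<\min\{\beta,2\tau s\}$, and $\tilde W=W\chi$ satisfies
\[
\int_I\tilde W(x,y)\dd y=-s\ \text{ on }B,\qquad\sup_B\mathcal H<c,\qquad\inf_B|\omega|\ge\omega_0,
\]
where
\[
\mathcal H(x)=\int_I\big[|W|(\chi\log\chi-\chi+1)\big](x,y)\dd y,\qquad\omega(x)=g(x)+\int_I\tilde W(x,y)v_s(y)\dd y .
\]
\end{lem}
\begin{IEEEproof}
Since $\tau>\tau_\beta$, there is $s_0>0$ with $F(s_0)\le\beta$ and $F(s_0)<2\tau s_0$. Decreasing $s_0$ slightly makes both inequalities strict. Choose $c$ with $F(s_0)<c<\min\{\beta,2\tau s_0\}$. Let $B_0$ be the set of $x\in\cN$ where $F_x(s_0)<c$, $a(x)\ge\gamma$ and~\eqref{eq:nondeg} holds. It has positive measure.

For $x\in B_0$, let $m_s(x)$ be the mean of $v_s$ with weight $|W(x,\cdot)|$. For $s>0$ and $\eta\in\R$, put
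\[
\chi(x,y)=e^{-\theta_x(s)\sign W(x,y)}+\eta\,\sign(W(x,y))\,\big(v_s(y)-m_s(x)\big).
\]
By~\eqref{eq:theta}, $\int\tilde W(x,y)\dd y=-s$ for all $\eta$. At $\eta=0$ we have $\mathcal H(x)=\theta_x(s)s-\Lambda_x(\theta_x(s))=F_x(s)$.

The quantity $\omega(x)$ is affine in $\eta$, with slope $\int|W(x,y)|(v_s(y)-m_s(x))^2\dd y$. Suppose that it vanishes for all $\eta$. Then $v_s=m_s(x)$ a.e.\ on $\{W(x,\cdot)\ne0\}$, and so $0=\omega(x)=g(x)-sm_s(x)$. Therefore
\[
W(x,\cdot)\,\big(sv_s-g(x)\big)=0\quad\text{in }L^2(I).
\]
The left-hand side is analytic in $s>0$. As $s\to\infty$ it tends to $W(x,\cdot)(g-g(x))$, which is nonzero by~\eqref{eq:nondeg}. Its zeros are thus isolated.

Hence for each $x\in B_0$ we can choose a rational $s\ge s_0$ near $s_0$, and then a small rational $\eta$, such that $\inf_y\chi(x,y)>0$, $\mathcal H(x)<c$ and $\omega(x)\ne0$. By countability, one pair $(s,\eta)$ works on a set of positive measure. On a subset $B$ of positive measure, all the bounds are uniform.
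\end{IEEEproof}

Note that $s>\kappa/(2\tau)>4\delta$. Also $\eps_n\to0$, since $\beta>0$. The norm $\|u_n(t)\|_2$ does not depend on the order of the nodes, so for the rest of this subsection node $i$ carries the unsorted variable $U_i$.

Let $\QQ_i$ be the law obtained from the original one by two changes: $U_i$ is uniform on $B$, and each edge $ij$ is present with probability $\eps_n|\tilde W(U_i,U_j)|$. Signs are assigned as before. We write $O_P(1)$ for a tight sequence and $o_P(1)$ for a sequence that tends to zero in probability.

\begin{lem}\label{lem:grow}
Let $z(t)$ be the opinion of node $i$. For every $s'<s$, we have $\QQ_i(|z(T)|\ge e^{s'T})\to1$.
\end{lem}
\begin{IEEEproof}
All probabilities refer to $\QQ_i$. Let $S$ be the set of neighbors of $i$, let $\sigma=-V_i$, and let $\lambda=\sqrt{2C_0}$. By Chebyshev's inequality, $\sigma=s+o_P(1)$ and w.h.p.\ $|S|\le\lambda^2d$.

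Let $L^\circ$ be the Laplacian of the graph without $i$, still normalized by $d$, and let $w^\circ(t)$ be the solution on that graph. That graph is sampled from $W$ on $n-1$ nodes with parameter $\eps_n$. Our previous results apply to it after multiplying time by $(n-1)/n$. Let $\mathcal F$ be generated by that graph and by all the latent variables. Given $\mathcal F$, the nodes join $S$ independently, each with probability at most $C_0d/n$. Put
\[
[v]=\Big(\frac1d\sum_{j\in S}v_j^2\Big)^{1/2},\qquad f(t)=[w^\circ(t)].
\]

\emph{Step 1: the neighbors are typical.} By Lemma~\ref{lem:slow}, w.h.p.\ $\|e^{-tL^\circ}\|_{\infty\to2}\le e^{\delta t}$ on $[0,T]$. This event belongs to $\mathcal F$. On it, $\E[f(t)\mid\mathcal F]\le\sqrt{C_0}\|g\|_\infty e^{\delta t}$, and so
\[
\Xi:=\int_0^Te^{-2\delta t}f(t)\dd t=O_P(1).
\]
On the same event, averaging $\|e^{-TL^\circ/2}h\|_2^2$ over all $h\in\{\pm1\}^{n-1}$ gives $\operatorname{tr}e^{-TL^\circ}\le ne^{\delta T}$. Let $G(t)$ be the $S\times S$ block of $e^{-tL^\circ}$, which is positive semidefinite. Then $\E[\operatorname{tr}G(T)\mid\mathcal F]\le C_0de^{\delta T}=o(e^{2\delta T})$, so w.h.p.\ $\|G(T)\|_{2\to2}\le e^{2\delta T}$. For unit vectors $v$ and $t\le T$, Jensen's inequality gives $\langle v,e^{-tL^\circ}v\rangle\le\langle v,e^{-TL^\circ}v\rangle^{t/T}$. Hence w.h.p.
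\begin{equation}\label{eq:G}
\|G(t)\|_{2\to2}\le e^{2\delta t}\quad\text{for all }t\in[0,T].
\end{equation}

\emph{Step 2: the feedback through the neighbors is weak.} Let $w$ be the vector of the other opinions in the full graph. Then
\[
\dot z=\sigma z+\frac1d\sum_{j\in S}A_{ij}w_j,\qquad\dot w_j=-(L^\circ w)_j+\frac1dA_{ij}(z-w_j).
\]
The last term is supported on $S$. By Duhamel's formula and~\eqref{eq:G}, w.h.p.\ on $[0,T]$,
\[
[w(t)-w^\circ(t)]\le Y(t):=\frac1d\int_0^te^{2\delta(t-t')}\big(\lambda|z(t')|+[w(t')]\big)\dd t' .
\]
Since $[w]\le f+Y$, we obtain
\begin{equation}\label{eq:zY}
|\dot z-\sigma z|\le\lambda(f+Y),\qquad\dot Y\le\Big(2\delta+\frac1d\Big)Y+\frac{\lambda|z|+f}d .
\end{equation}
Let $\Psi=|z|-\sqrt d\,Y$ and $\sigma'=\sigma-\lambda/\sqrt d$. W.h.p.\ $\sigma'\ge3\delta\ge2\delta+1/d+\lambda/\sqrt d$. Then~\eqref{eq:zY} gives $\dot\Psi\ge\sigma'\Psi-2\lambda f$ for a.e.\ $t\le T$. For every fixed $t_0$, it follows that w.h.p.
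\begin{equation}\label{eq:cone}
e^{-\sigma'T}|z(T)|\ge e^{-\sigma't_0}\Psi(t_0)-2\lambda e^{-\delta t_0}\,\Xi .
\end{equation}

\emph{Step 3: the initial push.} On $[0,t_0]$, \eqref{eq:zY} and Gr\"onwall's lemma give $\sup(|z|+Y)=O_P(1)$. The second inequality in~\eqref{eq:zY} then gives $d\sup Y=O_P(1)$. Solving the equation for $z$, we find
\[
e^{-\sigma t_0}z(t_0)=g(U_i)+\frac1d\sum_jA_{ij}\xi_j+o_P(1),\qquad\xi=\int_0^{t_0}e^{-st}w^\circ(t)\dd t .
\]
Let $\zeta=\int_0^{t_0}e^{-st}u(t)\dd t$. Theorem~\ref{thm:finite}(a) and Proposition~\ref{prop:known}(a) give $\frac1n\sum_{j\ne i}(\xi_j-\zeta(U_j))^2=o_P(1)$. The vector $\xi$ is $\mathcal F$-measurable. Given $\mathcal F$, the sum $d^{-1}\sum_jA_{ij}\xi_j$ has mean $\frac1n\sum_{j\ne i}\tilde W(U_i,U_j)\xi_j$ and variance at most $C_0\|\xi\|_2^2/d$. By the law of large numbers,
\[
e^{-\sigma't_0}\Psi(t_0)=\Big|g(U_i)+\int_I\tilde W(U_i,y)\zeta(y)\dd y\Big|+o_P(1).
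\]
Now $\|\zeta-v_s\|_2\le e^{-st_0}\|g\|_2/s$. So for every large $t_0$, Lemma~\ref{lem:tilt} shows that the right-hand side is at least $\omega_0/2$ w.h.p. Since $\Xi$ is tight, taking $t_0$ large makes the last term of~\eqref{eq:cone} smaller than $\omega_0/4$ with limiting probability as close to one as we wish. Thus $|z(T)|\ge\frac{\omega_0}4e^{\sigma'T}$ w.h.p. The claim follows because $\sigma'=s+o_P(1)$ and $T\to\infty$.
\end{IEEEproof}

It remains to find many such nodes under the original law.

\begin{prop}\label{prop:lower}
Let $\beta>\kappa$ and assume~\eqref{eq:nondeg}. For every $\tau>\tau_\beta$, $\inf_{t\ge\tau d}\|u_n(t)\|_2\to\infty$ in probability.
\end{prop}
\begin{IEEEproof}
It suffices to treat $\tau$ as in Lemma~\ref{lem:slow}. Condition on the latent variables. If $U_i\in B$, let $\mathcal L_i$ be the likelihood ratio of row $i$ under $\QQ_i$ with respect to $\PP$. Under $\QQ_i$, $\log\mathcal L_i$ is a sum of independent terms. Its variance is $O(d)$, and by~\eqref{eq:hoeff} its mean is
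\[
\sum_{j\ne i}\Big(\eps_n\big[|W|(\chi\log\chi-\chi+1)\big](U_i,U_j)+O(\eps_n^2)\Big)=d\big(\mathcal H(U_i)+o(1)\big),
\]
uniformly in $i$. Since $\sup_B\mathcal H<c$, eventually $\QQ_i(\mathcal L_i\le e^{cd}\mid U)\ge\frac12$ for all $i$ with $U_i\in B$.

We now use rejection sampling. Take further independent uniform variables $U_i'$ in $I$, and \emph{mark} node $i$ if $U_i\in B$ and $U_i'e^{cd}\le\mathcal L_i\le e^{cd}$. If $U_i\in B$, then for every event $\mathcal E$ determined by the graph and the latent variables,
\begin{equation}\label{eq:mark}
\PP_X(i\text{ is marked},\ \mathcal E)=e^{-cd}\,\QQ_i(\mathcal L_i\le e^{cd},\ \mathcal E\mid U).
\end{equation}
The conditional mean of the number of marked nodes is thus eventually at least $|B|ne^{-cd}/4$. This tends to infinity because $c<\beta$. By Lemma~\ref{lem:count}, w.h.p.\ at least $|B|ne^{-cd}/8$ nodes are marked.

Choose $s'<s$ with $2\tau s'>c$. By~\eqref{eq:mark}, Lemma~\ref{lem:grow} and symmetry, the expected number of marked nodes whose opinion at time $T$ has modulus below $e^{s'T}$ is $o(ne^{-cd})$. Markov's inequality then gives, w.h.p.,
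\[
\|u_n(T)\|_2^2\ge\frac{|B|}{16}\,e^{(2\tau s'-c)d}\to\infty .
\]
The function $t\mapsto\|u_n(t)\|_2^2$ is convex and is at most $\|g\|_\infty^2$ at $t=0$. Hence w.h.p.\ it is nondecreasing on $[T,\infty)$.
\end{IEEEproof}

\subsection{Lifespan of the approximation}\label{sub:main}
\begin{thm}[Lifespan for the repelling model]\label{thm:main}
Consider the repelling model with a bounded initial opinion $g$, under Assumption~\ref{ass}. Let $\kappa$ and $\tau_\beta$ be given by~\eqref{eq:tau}.
\begin{enumerate}
\item[(a)] If $\beta<\kappa$, then $\sup_{t\ge0}\|u_n(t)-u(t)\|_2\to0$ in probability. The convergence is almost sure if $\beta<\kappa/2$, and in particular if $\eps_n=\omega(\log n/n)$.
\item[(b)] If $\beta\ge\kappa$ and $0<\tau<\tau_\beta$, then $\sup_{0\le t\le\tau n\eps_n}\|u_n(t)-u(t)\|_2\to0$ in probability. The convergence is almost sure if $\beta=\infty$.
\item[(c)] If $\beta>\kappa$, then $\tau_\beta<\infty$. If moreover $g$ satisfies~\eqref{eq:nondeg} and $\tau>\tau_\beta$, then $\inf_{t\ge\tau n\eps_n}\|u_n(t)-u(t)\|_2\to\infty$ in probability.
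\end{enumerate}
In particular, let $\beta>\kappa$, assume~\eqref{eq:nondeg}, and let $T_n$ be the first time at which the error reaches a fixed positive level. Then $T_n/(n\eps_n)\to\tau_\beta$ in probability. For $n\eps_n=o(\log n)$ this limit is $\frac12\log\essinf_{\cN}(a^+/a^-)$.
\end{thm}
\begin{IEEEproof}
(a) When $L_n\ge0$, inequality~\eqref{eq:mono} holds with $f_n=f=Jg$. Combine it with Proposition~\ref{prop:psd} and Theorem~\ref{thm:finite}(a).

(b) Fix $t_0$. For $t_0\le t\le\tau d$, Proposition~\ref{prop:upper} and~\eqref{eq:gap} give
\begin{align*}
\|u_n(t)-u(t)\|_2&\le\|(e^{-tL_n}-J)g_n\|_2+\|g_n-g\|_2+\|Jg-u(t)\|_2\\
&\le(2e^{-\gamma t_0/4}+\eta_n)\|g\|_\infty+\|g_n-g\|_2 .
\end{align*}
Theorem~\ref{thm:finite}(a) covers $[0,t_0]$. Let $n\to\infty$ and then $t_0\to\infty$.

(c) This follows from Lemma~\ref{lem:rate} and Proposition~\ref{prop:lower}, since $\|u(t)\|_2\le\|g\|_2$.

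The final statements follow from (b), (c) and~\eqref{eq:tauinf}.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
Theorem~\ref{thm:finite}(a) contains the main theorem of~\cite{PFG}. It has the same norm, mode of convergence and regularity assumptions, and it replaces $n\eps_n=\omega(\log n)$ with the necessary condition $n\eps_n\to\infty$. That condition is the expected one in view of~\cite{OR,BCW,State}, and our main contribution concerns the time horizon. Even at the densities of~\cite{PFG}, and with stochastic latent variables, we extend almost sure convergence to $[0,\infty)$ for every opposing model and for every repelling model satisfying~\eqref{eq:gap}. The result of~\cite{Nag} is in the stronger $L^\infty$ norm and allows nonlinear coupling, so ours does not contain it.

The estimates of~\cite{PFG} bound the growth of all perturbations by one rate. No such rate is available below $\log n$. Indeed, when $\beta=\infty$, the marking argument of Proposition~\ref{prop:lower}, with $\eta=0$ and $s$ arbitrary, shows that $\min_iV_i\to-\infty$ in probability. Since the $V_i$ are the diagonal entries of $L_n$, the norm $\|e^{-tL_n}\|_{2\to2}$ then diverges for every fixed $t>0$. Bounded initial opinions nevertheless follow the graphon for a time of order $d_n$. This regime also differs from the time-uniform results of~\cite{BW,ST}, which rest on dissipativity, or on a contraction property with bounded states.

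Several ideas have predecessors. The principle that the extreme eigenvalue of a random Laplacian is governed by its extreme diagonal entry is due to Bandeira~\cite{Ban}. The threshold $\beta=\kappa$ is the graphon analogue of the exact recovery threshold for semidefinite programming in the two-block model~\cite{Ban,HWX}, and Proposition~\ref{prop:psd} should be read as an extension of that phenomenon. Eigenvectors created by atypical degrees are studied in depth in~\cite{ADK}. The balance between rarity and growth in~\eqref{eq:tau} is familiar from the parabolic Anderson model~\cite{GM} and from sums of random exponentials~\cite{BBM}. In our setting the potential $V$ is produced by the edges themselves, and the semigroup does not preserve positivity. Cancellations must therefore be excluded, which is the purpose of Lemmas~\ref{lem:tilt} and~\ref{lem:grow}. We are not aware of an earlier determination of the lifespan.

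\section{An example}
Split $I$ into two halves, and let $W=1$ between the halves and $W=-1/4$ within each half. Then $a^+=1/2$ and $a^-=1/8$. The repelling Laplacian has spectrum $\{0,3/8,1\}$, with $0$ simple, so~\eqref{eq:gap} holds with $\gamma=3/8$. Condition~\eqref{eq:nondeg} holds for every $g$ that is not a.e.\ constant. We have
\[
F(s)=s\log\big(4s+\sqrt{16s^2+4}\big)-\sqrt{s^2+\tfrac14}+\tfrac58,\qquad\kappa=\tfrac18,\qquad\tau_\infty=\log2 .
\]
The ratio $F(s)/s$ decreases until $s=3/8$, where $F=\frac34\log2$. Let $d_n\to\infty$ and $d_n/\log n\to\rho$. For such $g$, Theorem~\ref{thm:main} gives three regimes, with limits in probability.
\begin{itemize}
\item If $\rho>8$, the approximation holds uniformly in time.
\item If $4/(3\log2)<\rho<8$, it lasts for a time asymptotic to $\log n/(2s)$, where $F(s)=1/\rho$. The infimum in~\eqref{eq:tau} is attained at the most negative net degree that the constraint allows.
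\item If $0\le\rho\le4/(3\log2)$, it lasts for a time asymptotic to $d_n\log2$. The infimum corresponds to nodes with about $d_n/8$ friends and $d_n/2$ enemies, which are the typical numbers exchanged.
\end{itemize}

\section{Conclusion}\label{sec:concl}
Signed graphons describe both opinion models on bounded time intervals whenever the degrees diverge. With stochastic latent variables, the description is uniform in time for the opposing model. For the repelling model under Assumption~\ref{ass} and~\eqref{eq:nondeg}, the consensus predicted by the graphon persists if $\beta<\kappa$, and breaks down at time $(\tau_\beta+o(1))n\eps_n$ if $\beta>\kappa$.

Three questions remain open. At $\beta=\kappa$ we only show that the lifespan exceeds every fixed multiple of $n\eps_n$. We do not know whether~\eqref{eq:nondeg} can be weakened, for all graphons, to $g$ being nonconstant. Finally, we have not determined the lifespan for repelling models with $L\ge0$ that do not satisfy~\eqref{eq:gap}.

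\end{document}
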